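# A short analysis of the regret-minimization algorithm for optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Regret-Min, a greedy method for choosing $k$ design points from a pool in $\mathbb R^d$. Chen and Biros, building on work of Allen-Zhu et al., gave $(1+\epsilon)$-approximation guarantees for four versions of it: with the entropy or the $\ell_{1/2}$ regularizer, and with or without a ridge term. We derive all four from a single comparison: each greedy round lowers a convex trace function at least as much as adding a fixed multiple of the identity would. The proof uses no regret bound, no mirror descent, and no appeal to the Golden–Thompson inequality. It keeps the original selection rules and constants, and removes a lower-order term from one budget. Chen and Biros also state a data-dependent guarantee with budget of order $d\log d/\epsilon$. We show by an example that this clause is false as stated.

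## 1. Introduction

When labels are expensive, one may have to decide which points of a large pool to label before seeing any response. In linear and ridge regression, the quality of this decision is governed by the covariance matrix of the chosen points. This leads to the following problem.

**Definition 1.1 (Experimental design problem).** Let $x_1,\dots,x_n\in\mathbb R^d$, a budget $k\ge d$ and a ridge parameter $\lambda\ge0$ be given. For a multiset $S$ of $k$ indices, let $X_S$ be the matrix with rows $x_i^\top$, $i\in S$. The task is to find $S$ attaining
$$
f^*:=\min_{|S|=k} f\big(X_S^\top X_S+\lambda I\big).
$$

**Assumption 1.** The criterion $f$ is a real function on positive definite matrices with the following properties.

1. **Convexity:** $f$ is convex.
2. **Monotonicity:** $A\preceq B$ implies $f(A)\ge f(B)$.
3. **Reciprocal sub-linearity:** $f(\tau A)\le\tau^{-1}f(A)$ for $\tau\in(0,1)$.

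We set $f=+\infty$ on singular matrices. Convexity serves only to make the relaxation below tractable.

The **Regret-Min** algorithm of Allen-Zhu, Li, Singh and Wang [1] solves a continuous relaxation and rounds the solution greedily. Its selection rule comes from Follow-the-Regularized-Leader (FTRL) with the $\ell_{1/2}$ regularizer. Chen and Biros [6] added an entropy rule and extended both rules to $\lambda>0$.

Their analysis identifies FTRL with mirror descent, imports a regret bound, computes Bregman divergences and diameters, and applies the Golden–Thompson inequality [9, 12]. The ridge term then requires a separate optimization over matrices for each regularizer. For $\ell_{1/2}$, this is a five-step argument involving the Woodbury identity and von Neumann's trace inequality [6, Appendix E].

Direct potential arguments are well established for related problems. The inverse trace is the barrier of Batson, Spielman and Srivastava [4], and Wigderson and Xiao [13] used the exponential trace for deterministic selection. De Carli Silva, Harvey and Sato [5] pointed out the parallel between the two potentials. Allen-Zhu, Liao and Orecchia [3] connected the barrier with $\ell_{1/2}$ regularization.

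More recent equal-weight selection theorems use interlacing polynomials [11], barriers [8], or an exponential potential with Lieb's concavity theorem [10]. A ridge term can also be absorbed into $f$, as in [2]. These results concern other algorithms, so they do not give the guarantees of [6]. We ask for a direct proof that covers the four rules of [6] themselves.

### 1.1. Our contributions

- **One comparison for four algorithms (Proposition 2.4).** We show that each round is at least as good as adding $\delta I$, for an explicit $\delta$. The ridge term is handled by one tangent-line inequality, the same for both regularizers. This is the main new step. It replaces both matrix optimizations in [6, Propositions 4.4 and 4.5].
- **A self-contained performance guarantee (Theorem 2.6).** The only matrix formulas we quote are those of Sherman–Morrison and Duhamel. For the $\ell_{1/2}$ rule with a ridge term, the budget improves from $(32d+16\sqrt d)/\epsilon^2$ to $32d/\epsilon^2$.
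- **A counterexample to the data-dependent clause (Proposition 3.1).** This clause is the only part of the two sample complexity theorems of [6] that we do not prove, because it fails for E-optimal design. The example plays no role in the proof of Theorem 2.6.

The potentials come from the works cited above. The reduction to a minimum eigenvalue, and the idea of averaging scores against the relaxed solution, are taken from [1, 6].

### 1.2. Notation

All square matrices are real and symmetric. We write $\langle A,B\rangle=\operatorname{Tr}(AB)$, and $\preceq$ denotes the positive semidefinite order. Scalar functions act on matrices through their eigenvalues. The norm $\|\cdot\|$ is Euclidean, $e_j$ is the $j$-th coordinate vector, and $[n]=\{1,\dots,n\}$.

### 1.3. Organization of the paper

Section 2 describes the algorithm and states its guarantee for all $\lambda\ge0$. Section 3 treats the data-dependent clause, and Section 4 concludes. Appendices A and B contain the proof of the guarantee, and Appendix C verifies the counterexample.

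## 2. Optimal experimental design via a trace potential

### 2.1. Relaxed problem

Let $\pi$ minimize $f(\sum_i\pi_ix_ix_i^\top+\lambda I)$ subject to $\pi\ge0$ and $\sum_i\pi_i=k$. As the algorithm requires, we take
$$
\Sigma_\diamond:=\sum_i\pi_ix_ix_i^\top+\lambda I
$$
to be positive definite. Every multiset gives a feasible $\pi$, so $f(\Sigma_\diamond)\le f^*$.

Fix a learning rate $\alpha>0$ and put
$$
\eta=\frac{\alpha}{k},\qquad y_i=\sqrt\alpha\,\Sigma_\diamond^{-1/2}x_i,\qquad R=\eta\lambda\,\Sigma_\diamond^{-1}\succeq0 .
$$
In these coordinates,
$$
\sum_i\frac{\pi_i}{k}\,y_iy_i^\top=\eta I-R. \tag{2.1}
$$

### 2.2. Rounding

**Goal of rounding.** The algorithm selects the indices $i_1,\dots,i_k$ of $S$ one at a time. Define
$$
M_0=0,\qquad M_t=M_{t-1}+R+y_{i_t}y_{i_t}^\top .
$$

**Proposition 2.1** ([1, 6]). *If $\epsilon>0$ and $\lambda_{\min}(M_k)/\alpha\ge1/(1+\epsilon)$, then $f(X_S^\top X_S+\lambda I)\le(1+\epsilon)f^*$.*

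*Proof.* We have $M_k=\alpha\,\Sigma_\diamond^{-1/2}(X_S^\top X_S+\lambda I)\Sigma_\diamond^{-1/2}$. The hypothesis therefore says that $X_S^\top X_S+\lambda I\succeq\Sigma_\diamond/(1+\epsilon)$. Apply items 2 and 3 of Assumption 1, and then $f(\Sigma_\diamond)\le f^*$. ∎

**Sample selection.** To each regularizer we attach a convex function $\varphi$, a constant $\kappa$, and a score $g_B$ that depends on a matrix $B\succ0$.

| Regularizer | $\varphi(a)$ | $\kappa$ | $g_B(y)$ |
|---|---|---|---|
| entropy | $e^{-a}$, for $a\in\mathbb R$ | $d$ | $\dfrac{1-e^{-y^\top y}}{y^\top y}\;y^\top By$ |
| $\ell_{1/2}$ | $1/a$, for $a>0$ | $\sqrt d$ | $\dfrac{y^\top By}{1+y^\top B^{1/2}y}$ |

We set $g_B(0)=0$. The potential is $\Phi(K):=\operatorname{Tr}\varphi(K)$, defined when the spectrum of $K$ lies in the domain of $\varphi$.

**Definition 2.2 (Regret-Min).** In round $t\in[k]$, put
$$
N_t=M_{t-1}+\nu_tI,\qquad A_t=-\varphi'(N_t),\qquad B_t=-\varphi'(N_t+R),
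$$
where $\nu_t$ is chosen so that $N_t$ lies in the domain of $\Phi$ and $\operatorname{Tr}A_t=1$. Select any
$$
i_t\in\arg\max_{i\in[n]}g_{B_t}(y_i).
$$

The number $\nu_t$ exists and is unique, because $\operatorname{Tr}A_t$ decreases strictly and continuously from $\infty$ to $0$ over the admissible values of $\nu_t$.

*Remark 2.3.* Here $A_t=e^{-N_t}$ or $A_t=N_t^{-2}$ is the action matrix of [6], and $B_t=A_t$ when $\lambda=0$. Definition 2.2 is thus the selection rule defined in [6, Sections 3.2 and 4], in the with-replacement setting adopted there. The pseudocode in [6] departs from those definitions in two places: it discards selected indices, and its ridge version omits $R$ when updating $A_t$. We follow the definitions, as the proofs in [6] do.

### 2.3. Performance guarantee

The analysis rests on the following comparison.

**Proposition 2.4 (One round).** *Let $\delta=\alpha/(k+\alpha\kappa)$. For either regularizer, every $\lambda\ge0$ and every $t\in[k]$,*
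$$
\Phi\big(N_t+R+y_{i_t}y_{i_t}^\top\big)\le\Phi(N_t+\delta I). \tag{2.2}
$$

Iterating (2.2) bounds the minimum eigenvalue.

**Theorem 2.5 (Lower bound on $\lambda_{\min}$).** *For every $\alpha>0$ and $\lambda\ge0$,*
$$
\frac{\lambda_{\min}(M_k)}{\alpha}\ge\frac{k}{k+\alpha d}-\frac{\log d}{\alpha}\qquad(\text{entropy}), \tag{2.3}
$$
$$
\frac{\lambda_{\min}(M_k)}{\alpha}\ge\frac{k}{k+\alpha(\sqrt d+1)}-\frac{2(\sqrt d-1)}{\alpha}\qquad(\ell_{1/2}). \tag{2.4}
$$

**Theorem 2.6.** *Let $f$ satisfy Assumption 1, let $\lambda\ge0$, and let $\epsilon\in(0,1)$. Run Regret-Min with $\alpha>0$ in one of the following settings:*

*(i) the entropy regularizer, $\alpha=4\log d/\epsilon$ and $k\ge16d\log d/\epsilon^2$;*

*(ii) the $\ell_{1/2}$ regularizer, $\alpha=8\sqrt d/\epsilon$ and $k\ge32d/\epsilon^2$.*

*Then*
$$
f(X_S^\top X_S+\lambda I)\le(1+\epsilon)f^*.
$$

For $\lambda=0$, these are parts (a) and (c) of the theorem in [6, Section 3.4], of which (c) is due to [1]. For $\lambda>0$, they contain both parts of the sample complexity theorem in [6, Section 4]. The proofs are in Appendix B.

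## 3. The data-dependent bound

Part (b) of the theorem in [6, Section 3.4] concerns the entropy rule with $\lambda=0$. It asserts the conclusion of Theorem 2.6 under the conditions
$$
\alpha=\frac{2\log d}{\epsilon},\qquad k\ge\frac{2}{1-e^{-m}}\cdot\frac{d\log d}{\epsilon},\qquad\text{where } m=\min_{t\in[k]}\|y_{i_t}\|^2. \tag{3.1}
$$

The lemma used for this in [6, Appendix D.4] takes the minimum over the *whole pool*, whereas (3.1) takes it over the *selected points*.

With the minimum over the pool, the assertion is true but vacuous. Indeed, the trace of (2.1) then gives $m\le\alpha d/k$. Hence $k(1-e^{-m})<\alpha d$, and the budget condition cannot hold.

With the minimum over the selected points, the assertion is false.

**Proposition 3.1.** *Let $f(\Sigma)=1/\lambda_{\min}(\Sigma)$, $\lambda=0$ and $d=100$. There are a pool, a budget $k$ and a value $\epsilon\in(0,0.003)$ such that every run of entropy Regret-Min with $\alpha=2\log d/\epsilon$ satisfies (3.1), and yet*
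$$
f(X_S^\top X_S)>1.02\,f^*.
$$

Here "every run" covers all optimal relaxed solutions and all ways of breaking ties. The proof is in Appendix C.

## 4. Conclusions

The guarantees for Regret-Min follow from three facts. The score of a point is a lower bound on the decrease of a trace potential. The best score is at least an average taken over the relaxed solution. Finally, the potential lies above its tangent planes, which accounts for the ridge term under both regularizers. A budget linear in $1/\epsilon$ would require a hypothesis other than (3.1).

## Appendix A. Supporting lemmas

Both lemmas are classical. The first is Klein's inequality (see [7]). The entropy case of the second is the rank-one case of the Golden–Thompson inequality, which reduces to a scalar differential inequality.

**Lemma A.1.** *For $K$ and $Y$ in the domain of $\Phi$,*
$$
\Phi(Y)\ge\Phi(K)+\langle\varphi'(K),Y-K\rangle .
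$$

*Proof.* Let $(a_i,u_i)$ and $(b_j,v_j)$ be the eigenvalues and orthonormal eigenvectors of $K$ and $Y$. The left side minus the right side equals
$$
\sum_{i,j}(u_i^\top v_j)^2\big[\varphi(b_j)-\varphi(a_i)-\varphi'(a_i)(b_j-a_i)\big].
$$
Each bracket is nonnegative because $\varphi$ is convex. ∎

**Lemma A.2.** *For $K$ in the domain of $\Phi$, $B=-\varphi'(K)$ and $y\in\mathbb R^d$,*
$$
\Phi(K+yy^\top)\le\Phi(K)-g_B(y).
$$

*Proof.* For $\ell_{1/2}$ there is equality, by taking the trace of the Sherman–Morrison formula
$$
(K+yy^\top)^{-1}=K^{-1}-\frac{K^{-1}yy^\top K^{-1}}{1+y^\top K^{-1}y}.
$$

For entropy, write $y=\sqrt s\,u$ with $\|u\|=1$. Put $E(r)=\exp(-K-r\,uu^\top)$ and $q(r)=u^\top E(r)u$. Duhamel's formula for the derivative of the exponential reads
$$
E'=-\int_0^1E^\theta uu^\top E^{1-\theta}\,d\theta .
$$
Taking the trace gives $(\operatorname{Tr}E)'=-q$. Jensen's inequality in an eigenbasis of $E$ gives $u^\top E^\theta u\le q^\theta$ for $\theta\in[0,1]$, so
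$$
q'=-\int_0^1(u^\top E^\theta u)(u^\top E^{1-\theta}u)\,d\theta\ge-q .
$$
Hence $q(r)\ge e^{-r}q(0)$ for $r\ge0$, and
$$
\Phi(K)-\Phi(K+yy^\top)=\int_0^sq(r)\,dr\ge(1-e^{-s})\,u^\top Bu=g_B(y).\qquad∎
$$

## Appendix B. Proofs of Section 2

### B.1. Proof of Proposition 2.4

We drop the subscript $t$ from $N_t$ and $B_t$, and let $g=g_B(y_{i_t})\ge0$ be the largest score.

**Step 1: a common form for the scores.** For both regularizers there is a matrix $C\succ0$ with
$$
\operatorname{Tr}C\le\kappa\qquad\text{and}\qquad g_B(y)\ge\frac{y^\top By}{1+y^\top Cy}\quad\text{for all }y .
$$
For entropy, take $C=I$ and use $1-e^{-s}\ge s/(1+s)$. For $\ell_{1/2}$, take $C=B^{1/2}=(N+R)^{-1}\preceq N^{-1}$. Cauchy–Schwarz gives $\operatorname{Tr}N^{-1}\le(d\operatorname{Tr}N^{-2})^{1/2}=\sqrt d$.

**Step 2: averaging.** By Step 1, $y_i^\top By_i\le g\,(1+y_i^\top Cy_i)$ for every $i$. Average with the weights $\pi_i/k$ and use (2.1):
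$$
\langle B,\eta I-R\rangle\le g\,\big(1+\langle C,\eta I-R\rangle\big)\le g\,(1+\eta\kappa).
$$
Since $\delta=\eta/(1+\eta\kappa)$ and $\langle B,R\rangle\ge0$, it follows that $g\ge\langle B,\delta I-R\rangle$.

**Step 3: the tangent inequality.** Recall that $B=-\varphi'(N+R)$. Lemma A.2, Step 2, and Lemma A.1 with $K=N+R$ and $Y=N+\delta I$ give, in this order,
$$
\begin{aligned}
\Phi(N+R+y_{i_t}y_{i_t}^\top)&\le\Phi(N+R)-g\\
&\le\Phi(N+R)-\langle B,\delta I-R\rangle\\
&\le\Phi(N+\delta I).\qquad∎
\end{aligned}
$$

### B.2. Proof of Theorem 2.5

The left side of (2.2) is $\Phi(M_t+\nu_tI)$.

**(a) Entropy.** Cancelling $e^{-\nu_t}$ in (2.2) gives $\operatorname{Tr}e^{-M_t}\le e^{-\delta}\operatorname{Tr}e^{-M_{t-1}}$. Therefore
$$
e^{-\lambda_{\min}(M_k)}\le\operatorname{Tr}e^{-M_k}\le d\,e^{-k\delta},
$$
which is (2.3).

**(b) $\ell_{1/2}$.** Define
$$
\Psi(M)=\min_{\nu>-\lambda_{\min}(M)}\big[\nu+\operatorname{Tr}(M+\nu I)^{-1}\big].
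$$
The bracket is convex in $\nu$, with derivative $1-\operatorname{Tr}(M+\nu I)^{-2}$. For $M=M_{t-1}$ the minimum is therefore attained at $\nu_t$.

The eigenvalues $a_j$ of $N_t$ satisfy $\sum_ja_j^{-2}=1$. In particular $a_j\ge1$, so
$$
\Phi(N_t)-\Phi(N_t+\delta I)=\sum_j\frac{\delta}{a_j(a_j+\delta)}\ge\frac{\delta}{1+\delta}.
$$
Together with (2.2), this gives
$$
\Psi(M_t)\le\nu_t+\Phi(M_t+\nu_tI)\le\Psi(M_{t-1})-\frac{\delta}{1+\delta}.
$$

We have $\Psi(0)=2\sqrt d$. Keeping only the largest term of the trace and using $a+1/a\ge2$ shows that $\Psi(M)\ge2-\lambda_{\min}(M)$. Summing over $t$, we obtain
$$
\lambda_{\min}(M_k)\ge\frac{k\delta}{1+\delta}-2(\sqrt d-1),
$$
which is (2.4). ∎

### B.3. Proof of Theorem 2.6

We use $1/(1+z)\ge1-z$. In case (i), inequality (2.3) gives
$$
\frac{\lambda_{\min}(M_k)}{\alpha}\ge1-\frac{\alpha d}{k}-\frac{\log d}{\alpha}\ge1-\frac\epsilon2 .
$$
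In case (ii), both $\alpha/k$ and $2/\alpha$ are at most $\epsilon/(4\sqrt d)$, so (2.4) gives
$$
\frac{\lambda_{\min}(M_k)}{\alpha}\ge1-\frac{\epsilon(\sqrt d+1)}{4\sqrt d}-\frac{\epsilon(\sqrt d-1)}{4\sqrt d}=1-\frac\epsilon2 .
$$
Since $1-\epsilon/2\ge1/(1+\epsilon)$ for $\epsilon\in(0,1)$, Proposition 2.1 applies. ∎

## Appendix C. Proof of Proposition 3.1

**Proof sketch.** Very large points first saturate all coordinates except two. The rule then selects only "decoy" points. These are padded in a saturated coordinate so that (3.1) holds, but they fall two percent short in the two coordinates that matter.

**Full proof.** Take $\alpha=4116$, $k=200\alpha$ and $\epsilon=2\log(100)/\alpha<0.003$. The pool consists of the following points, where $j$ ranges over $3,\dots,100$ and $L>2072$ is chosen below.

| Type | Points $x$ | $x^\top x$ |
|---|---|---|
| short | $\sqrt{1.05}\,e_1\pm\sqrt{0.35}\,e_2$ | $1.4$ |
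| long | $\sqrt{14}\,e_2\pm\sqrt{2058}\,e_j$ | $2072$ |
| decoy | $\sqrt{0.98}\,(e_1\pm e_2)+\sqrt{138.04}\,e_3$ | $140$ |
| axis | $\sqrt L\,e_j$ | $L$ |

**Step 1: the relaxation.** Take each short point $392{,}000$ times and each of the $196$ long points $200$ times. This design has $k=823{,}200$ points and covariance matrix $kI$.

The quadratic form $\frac{13}{14}(e_1^\top x)^2+\frac1{14}(e_2^\top x)^2$ takes the values $1$, $1$, $0.98$ and $0$ on the four types. Thus every relaxed design $\Sigma$ satisfies
$$
\lambda_{\min}(\Sigma)\le\tfrac{13}{14}\Sigma_{11}+\tfrac1{14}\Sigma_{22}\le k .
$$
It follows that $f^*=1/k$, and that every relaxed optimum satisfies $\Sigma_\diamond\succeq kI$ and uses only short and long points.

The inequality $(\Sigma_\diamond)_{11}\ge k$ forces weight at least $20k/21$ onto the short points. Hence
$$
\operatorname{Tr}\Sigma_\diamond\le\frac{(20\cdot1.4+2072)\,k}{21}=100k,
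$$
and so $\Sigma_\diamond=kI$.

Therefore $y_i=x_i/\sqrt{200}$. Up to a positive factor common to all points, the score of $x$ in round $t$ is
$$
\big(1-e^{-\|x\|^2/200}\big)\,\frac{x^\top e^{-M_{t-1}}x}{\|x\|^2}.
$$

**Step 2: the first 98 rounds.** While only axis points have been selected, an unused axis point has score $1-e^{-L/200}$. Used axis points score less. So do all other points, because $e^{-M_{t-1}}\preceq I$ and $L>2072$. The first 98 rounds therefore select each axis point once.

**Step 3: the remaining rounds.** Suppose that $t>98$ and that only decoys have been selected after round 98. Then
$$
M_{t-1}=K+\frac{L}{200}\,Q,
$$
where $Q$ projects onto coordinates $3,\dots,100$ and $K$ is the sum of $yy^\top$ over the selected decoys. The matrix $K$ belongs to a finite set that does not depend on $L$.

Let $K_0$ be the upper left $2\times2$ block of $K$. As $L\to\infty$, block inversion gives
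$$
(I+M_{t-1})^{-1}\to(I+K_0)^{-1}\oplus0 .
$$
Apply the function $z\mapsto e^{1-1/z}$, which is continuous on $[0,1]$ when given the value $0$ at $0$. This yields $e^{-M_{t-1}}\to e^{-K_0}\oplus0$.

Let $\mu>0$ be the largest eigenvalue of $e^{-K_0}$. The limiting scores of the axis, short and long points are at most
$$
0,\qquad(1-e^{-0.007})\,\mu,\qquad\tfrac{14}{2072}\,\mu,
$$
respectively. All three are less than $0.007\mu$.

The vectors $(1,\pm1)^\top$ form an eigenbasis of $K_0$, so one of them is an eigenvector of $e^{-K_0}$ with eigenvalue $\mu$. The corresponding decoy has limiting score
$$
(1-e^{-0.7})\,\tfrac{1.96}{140}\,\mu>0.007\mu,
$$
because $0.7>\log2$.

We can therefore fix $L$ so large that, for each of the finitely many $K$, some decoy scores strictly higher than every point of the other three types. By induction, all remaining rounds select decoys.

**Step 4: conclusion.** The selected points have $m=140/200>\log2$. Hence
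$$
\frac{2}{1-e^{-m}}\cdot\frac{d\log d}{\epsilon}=\frac{\alpha d}{1-e^{-m}}<2\alpha d=k,
$$
so (3.1) holds. On the other hand, $(X_S^\top X_S)_{11}\le0.98k$, and therefore
$$
f(X_S^\top X_S)\ge\frac{f^*}{0.98}>1.02f^*.\qquad∎
$$

If each point is listed $k$ times in the pool, the same example applies to selection without replacement.
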